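# The Exact Price of Hard Assignments in Bregman Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Bregman divergence defines a soft clustering objective, the mixture log-likelihood, and a hard one, the classification log-likelihood with free cluster priors. We determine how far apart their optimal values can be. With $k$ clusters, the supremum of the gap per data point, over all Bregman divergences and finite data sets, is exactly
$$g_k=\mathbf E\log\Big(\frac1k\sum_{h=1}^k\frac1{E_h}\Big)-\gamma,$$
where the $E_h$ are independent standard exponential variables and $\gamma$ is Euler's constant. Thus $g_2=1-\log 2$ and $g_k=\log\log k-\gamma+o(1)$. The lower bound uses regular exponential families and allows the hard clustering any number of clusters. We also find the exact gap for every tempered objective between hard and soft, and show that it can be approached in $\mathbb R^d$ if and only if $d\ge k-1$. On the line the gap is below $0.79$ nats for every divergence and every $k$, and it can exceed $0.39$. In the plane it is unbounded. As a consequence, $g_k$ is the optimal constant in the strong functional representation lemma for $k$-valued outputs.

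## 1 Introduction

A parametric clustering can commit each point to one cluster, or it can spread the point over several. Banerjee, Merugu, Dhillon and Ghosh [BMDG03] developed both options for an arbitrary Bregman divergence $D_\phi$. Their hard algorithm reduces the loss in Bregman information, and their soft algorithm is EM for a mixture with components proportional to $\exp(-D_\phi(\mathbf x,\boldsymbol\mu_h))$. They connect the two by multiplying the divergence by $\beta$ and letting $\beta\to\infty$.

That limit changes the model. In this article we keep the divergence fixed and ask how close the connection can be made. If the posterior probabilities in EM are restricted to $0$ and $1$, the objective becomes the loss in Bregman information plus the entropy of the cluster sizes. We call the resulting increase in the optimal value the *price of hard assignments*. Sending each point to its most probable component shows that the price is at most $\log k$. General coding theorems do better: the sharpest one known to us [Li26] implies a bound of $\log\log k+1-\gamma+o(1)$.

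We find the worst-case price exactly, for every $k$. One probability distribution yields both bounds. Used to perturb the priors, it turns any mixture into a good partition. Used to generate data, it makes all choices of priors equally bad. The argument extends to posteriors that are sharpened only in part, by raising them to a power $1/\alpha>1$. It shows that any fixed amount of sharpening already costs $\log\log k-O(1)$ in the worst case.

We then study the role of the dimension. The extremal distribution of posteriors is unique, and this forces dimension at least $k-1$. On the line, the posterior of every mixture is an average of partitions into intervals, which gives a price independent of $k$. Table 1 collects the results for fully hard assignments.

Table 1: Worst-case price in nats, over all Bregman divergences and finite data sets in $\mathbb R^d$, with $k\ge2$ clusters.

| Dimension | Price | Theorem |
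|---|---|---|
| $d\ge k-1$ | exactly $g_k$ | 1, 2 |
| $d<k-1$ | strictly less than $g_k$ | 3 |
| $d=1$ | below $0.79$ for all $k$; above $0.39$ for large $k$ | 4 |
| $d\ge2$ | at least $\log\log k-\log(4\log2)$ | 5 |

Section 2 sets up the objectives and the random variables that we use. The upper bound is in section 3 and the matching examples are in section 4. Section 5 treats the line and the plane, and section 6 discusses related work.

Our notation is as follows. Logarithms are natural. We write $H$ for entropy, $\mathsf h$ for differential entropy and $I$ for mutual information. The coordinatewise product of two vectors is $\mathbf a\circ\mathbf b$. For $\alpha=0$, the norm $\|\cdot\|_{1/\alpha}$ is the maximum norm.

## 2 Preliminaries

### 2.1 Hard, soft and tempered objectives

Let $\phi$ be strictly convex and differentiable on an open convex set $S\subseteq\mathbb R^d$. Its Bregman divergence is
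$$D_\phi(\mathbf x,\mathbf y)=\phi(\mathbf x)-\phi(\mathbf y)-\langle\mathbf x-\mathbf y,\nabla\phi(\mathbf y)\rangle .$$
A data set is a finite subset of $S$ with a probability measure $\nu$, and $X$ denotes a point drawn from $\nu$.

An *assignment* $q$ gives each data point $\mathbf x$ a probability vector $(q_h(\mathbf x))_{h=1}^k$. It is a *partition* if all these probabilities are $0$ or $1$. Let $Z$ be the label drawn from $q(X)$, and let $\boldsymbol\mu_h=\mathbf E[X\mid Z=h]$ for labels of positive probability. The loss in Bregman information is
$$L_\phi(q)=\mathbf E D_\phi(X,\boldsymbol\mu_Z)=\mathbf E\phi(X)-\mathbf E\phi(\boldsymbol\mu_Z).$$

**Definition 1** *For $0\le\alpha\le1$, let*
$$J_\alpha(q)=L_\phi(q)+H(Z)-\alpha H(Z\mid X)=L_\phi(q)+(1-\alpha)H(Z)+\alpha I(X;Z).$$
*Let $F_\alpha(k)$ be the infimum of $J_\alpha$ over assignments with $k$ labels, and let $F_\alpha(\infty)=\inf_kF_\alpha(k)$.*

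These objectives have a likelihood form. A *model* consists of a probability vector $\mathbf w\in\mathbb R^k$ and affine functions $\ell_1,\dots,\ell_k$ with $\ell_h\le\phi$ on $S$. Writing $e^{\ell(\mathbf x)}$ for the vector $(e^{\ell_h(\mathbf x)})_h$, its cost is
$$C_\alpha(\mathbf w,\ell)=\mathbf E\big[\phi(X)-\log\|\mathbf w\circ e^{\ell(X)}\|_{1/\alpha}\big].$$
The next lemma is the usual variational description of EM [NH98].

**Lemma 1** *$F_\alpha(k)$ is the infimum of $C_\alpha$ over models with $k$ components, and the $\ell_h$ may be restricted to tangent planes of $\phi$. For any model, the assignment $q_h\propto(w_he^{\ell_h})^{1/\alpha}$ satisfies $J_\alpha(q)\le C_\alpha(\mathbf w,\ell)$. For $\alpha=0$ this assignment is understood to select a largest term, so $F_0(k)$ is a minimum over partitions.*

*Proof:* Consider
$$\mathbf E[\phi(X)-\ell_Z(X)-\log w_Z]-\alpha H(Z\mid X)$$
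as a function of both the assignment and the model. For a fixed assignment, $\mathbf E\ell_Z(X)=\mathbf E\ell_Z(\boldsymbol\mu_Z)\le\mathbf E\phi(\boldsymbol\mu_Z)$, with equality for the tangent planes at the means. Also $-\mathbf E\log w_Z\ge H(Z)$, with equality when $\mathbf w$ is the law of $Z$. So the minimum over models is $J_\alpha(q)$.

For a fixed model, Gibbs' inequality at each data point shows that the minimum over assignments is $C_\alpha(\mathbf w,\ell)$, attained at the stated $q$. ∎

**Example 1:** The tangent plane at $\boldsymbol\mu_h$ satisfies $\phi-\ell_h=D_\phi(\cdot,\boldsymbol\mu_h)$. Hence
$$F_1(k)=\inf_{\mathbf w,\boldsymbol\mu}\ -\mathbf E\log\sum_hw_he^{-D_\phi(X,\boldsymbol\mu_h)},\qquad F_0(k)=\inf_{\mathbf w,\boldsymbol\mu}\ -\mathbf E\log\max_hw_he^{-D_\phi(X,\boldsymbol\mu_h)}.$$
The first is the Bregman soft clustering problem of [BMDG03]. When $D_\phi$ comes from an exponential family, the two are the optimal negative mixture and classification log-likelihoods, up to the same additive constant. ∎

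### 2.2 Stable variables

Fix $0\le\alpha<1$. For $\alpha=0$, let $V=1/E$ with $E$ standard exponential. For $\alpha>0$, let $V=\sigma^\alpha$, where $\sigma$ is the positive stable variable with $\mathbf Ee^{-t\sigma}=e^{-t^\alpha}$. We use the following classical facts [Fel71, Zol86]. The variable $V$ has a positive density on $(0,\infty)$, and
$$\Pr(V>t)\sim\frac1{\Gamma(1-\alpha)\,t}\quad(t\to\infty),\qquad \mathbf EV^s=\frac{\Gamma(1-s)}{\Gamma(1-\alpha s)}\quad(s<1).\tag{1}$$
In particular, $\log V$ has exponential moments near the origin, and $\mathbf E\log V=(1-\alpha)\gamma$.

Let $\mathbf V=(V_1,\dots,V_k)$ consist of independent copies of $V$. For every nonnegative vector $\mathbf a$,
$$\|\mathbf a\circ\mathbf V\|_{1/\alpha}\quad\text{has the same law as}\quad\|\mathbf a\|_1V.\tag{2}$$
For $\alpha=0$, both sides have distribution function $\exp(-\|\mathbf a\|_1/t)$. For $\alpha>0$, the $(1/\alpha)$-th powers of both sides have Laplace transform $\exp(-\|\mathbf a\|_1t^\alpha)$.

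**Definition 2** *Let $g_k(\alpha)=\mathbf E\log(\|\mathbf V\|_1/k)-\mathbf E\log V$, and let $g_k=g_k(0)$.*

**Example 2:** For $\alpha=0$, the ratio $V_1/(V_1+V_2)$ is uniform on $(0,1)$. Hence $g_2=1-\log2$. ∎

**Proposition 1** *For fixed $\alpha\in[0,1)$ and $k\to\infty$,*
$$g_k(\alpha)=\log\log k-\log\Gamma(1-\alpha)-(1-\alpha)\gamma+o(1),$$
*and the variance of $\log\|\mathbf V\|_1$ is $O((\log\log k)^2)$.*

*Proof:* Put $c=1/\Gamma(1-\alpha)$ and $B=\|\mathbf V\|_1/(ck\log k)$. By (1), $\mathbf E\min(V,T)\sim c\log T$ and $\mathbf E\min(V,T)^2=O(T)$.

Truncating the $V_h$ at $k\log k$ changes their sum with probability $O(1/\log k)$. The truncated sum has mean $(1+o(1))ck\log k$ and variance $O(k^2\log k)$. Thus $\Pr(|B-1|>\delta)=O(1/\log k)$ for each fixed $\delta\in(0,1/2)$.

Markov's inequality gives $\Pr(\|\mathbf V\|_1>T)\le k\,\mathbf E\min(V,T)/T$. Hence $\Pr(B>t)=O((1+\log t)/t)$ for $t\ge1$, uniformly in large $k$. In the other direction, $\log B\ge\frac1k\sum_h\log V_h-\log(c\log k)$. Together these give $\mathbf E(\log B)^2=O((\log\log k)^2)$, which proves the variance bound.

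By the Cauchy–Schwarz inequality, $\mathbf E|\log B|\le2\delta+O(\log\log k/\sqrt{\log k})$. So $\mathbf E\log B\to0$, as required. ∎

## 3 From Soft to Hard Clustering

In this section we define the worst-case price and bound it by a randomized rounding algorithm.

### 3.1 Problem Formulation

**Definition 3** *For $0\le\alpha<1$, let $\Delta_\alpha(k,d)$ be the supremum of $F_\alpha(k)-F_1(k)$ over all Bregman divergences and finite data sets in $\mathbb R^d$.*

This quantity is nondecreasing in $d$, since we can append a zero coordinate to the data and add the square of that coordinate to $\phi$. Upper bounds on it apply at every inverse temperature $\beta$, since $\beta D_\phi=D_{\beta\phi}$.

### 3.2 Rounding Algorithm

The algorithm perturbs the priors once and then performs one assignment step.

---

**Algorithm 1** Rounding by Random Priors

**Input:** A data set, a model $(\boldsymbol\pi,\ell)$ with $k$ components, and $\alpha\in[0,1)$.

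**Output:** An assignment with $k$ labels, which is a partition if $\alpha=0$.

**Method:**

1. Draw $\mathbf V$ and set $\mathbf w\leftarrow\boldsymbol\pi\circ\mathbf V/\langle\boldsymbol\pi,\mathbf V\rangle$.
2. If $\alpha=0$, assign each $\mathbf x$ to a label maximizing $w_he^{\ell_h(\mathbf x)}$.
3. If $\alpha>0$, set $q_h(\mathbf x)\propto(w_he^{\ell_h(\mathbf x)})^{1/\alpha}$.

---

**Theorem 1** *For every Bregman divergence, finite data set and $\alpha\in[0,1)$, the output of Algorithm 1 satisfies $\mathbf EJ_\alpha(q)\le C_1(\boldsymbol\pi,\ell)+g_k(\alpha)$. Consequently,*
$$F_\alpha(k)\le F_1(k)+g_k(\alpha).$$

*Proof:* Let $\mathbf P=\boldsymbol\pi\circ e^{\ell(X)}/\|\boldsymbol\pi\circ e^{\ell(X)}\|_1$ be the posterior vector of a random data point. For a positive vector $\mathbf v$, put
$$f(\mathbf v)=\mathbf E\log\|\mathbf v\circ\mathbf P\|_{1/\alpha}-\log\langle\boldsymbol\pi,\mathbf v\rangle .\tag{3}$$
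By homogeneity of the norm,
$$C_\alpha\Big(\frac{\boldsymbol\pi\circ\mathbf v}{\langle\boldsymbol\pi,\mathbf v\rangle},\ell\Big)=C_1(\boldsymbol\pi,\ell)-f(\mathbf v).\tag{4}$$
Since $\|\mathbf P\|_1=1$, property (2) gives
$$\mathbf Ef(\mathbf V)=\mathbf E\log V-\mathbf E\log\langle\boldsymbol\pi,\mathbf V\rangle\ \ge\ -g_k(\alpha).\tag{5}$$
The inequality holds because $\boldsymbol\pi\mapsto\mathbf E\log\langle\boldsymbol\pi,\mathbf V\rangle$ is symmetric and strictly concave on the simplex. For the same reason, equality holds only for uniform $\boldsymbol\pi$. Now average (4) and apply Lemma 1. ∎

## 4 Extremal Exponential Families

We now show that Theorem 1 cannot be improved for any $k$ or $\alpha$. A competing clustering may move the representatives and add new ones. We first choose a divergence for which neither helps, and then choose data for which changing the priors does not help.

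### 4.1 The family

Extend each $\mathbf x\in\mathbb R^{k-1}$ by $x_k=0$, and each parameter $\boldsymbol\theta\in\mathbb R^{k-1}$ by $\theta_k=1-\sum_{h<k}\theta_h$. Let $\Theta$ be the open set on which $\theta_1,\dots,\theta_k>0$. For $0<\varepsilon<1$, define
$$\psi_\varepsilon(\boldsymbol\theta)=-\varepsilon\sum_{h=1}^k\log(k\theta_h),\qquad \phi_\varepsilon(\mathbf x)=\sup_{\boldsymbol\theta\in\Theta}\{\langle\boldsymbol\theta,\mathbf x\rangle-\psi_\varepsilon(\boldsymbol\theta)\}.$$

Let $G_1,\dots,G_k$ be independent gamma variables with shape $\varepsilon$ and scale $k$. Then
$$\mathbf E\exp\sum_{h<k}\Big(\theta_h-\frac1k\Big)(G_k-G_h)=\prod_{h=1}^k\mathbf Ee^{-(\theta_h-1/k)G_h}.$$
This equals $e^{\psi_\varepsilon(\boldsymbol\theta)}$ on $\Theta$ and is infinite elsewhere. So $\psi_\varepsilon$ is the log partition function of the family generated by the differences $G_k-G_h$. The family is regular, meaning that its natural parameter space is open.

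The function $\psi_\varepsilon$ is strictly convex, has a bounded domain and tends to infinity at the boundary. Its conjugate $\phi_\varepsilon$ is therefore finite, strictly convex and differentiable on $\mathbb R^{k-1}$ [Roc70, Theorem 26.5]. The inequality of arithmetic and geometric means gives $\psi_\varepsilon\ge0$, so
$$\phi_\varepsilon(\mathbf x)\le\max_{1\le h\le k}x_h.\tag{6}$$

### 4.2 The data

For positive vectors $\mathbf v_1,\dots,\mathbf v_n\in\mathbb R^k$, define
$$Q=\frac1n\sum_{i=1}^n\log\frac{\|\mathbf v_i\|_1}k-\max_{\mathbf w}\frac1n\sum_{i=1}^n\log\|\mathbf w\circ\mathbf v_i\|_{1/\alpha},\tag{7}$$
where $\mathbf w$ ranges over probability vectors. Rescaling any $\mathbf v_i$ leaves $Q$ unchanged.

**Lemma 2** *Fix $\alpha\in[0,1)$ and $\delta\in(0,1)$. Let $k\ge2$ be fixed, or let $k=\lfloor n/\log n\rfloor$. For all large $n$, there are pairwise non-proportional positive vectors $\mathbf v_1,\dots,\mathbf v_n$ with $Q\ge g_k(\alpha)-4\delta$.*

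*Proof:* Take independent copies of $\mathbf V$. Almost surely no two are proportional. By Chebyshev's inequality and Proposition 1, with probability tending to one the first term of (7) is at least $g_k(\alpha)+\mathbf E\log V-\delta$.

Given $\mathbf w$, round each coordinate up to the next number of the form $\delta e^{j\delta}/k$, with $j$ a nonnegative integer. The result satisfies $\mathbf w'\ge\mathbf w$ and $\|\mathbf w'\|_1\le e^\delta+\delta\le e^{2\delta}$. At most $(2+\delta^{-1}\log(k/\delta))^k=e^{o(n)}$ vectors $\mathbf w'$ arise.

For each of them, (2) shows that the variables $\log\|\mathbf w'\circ\mathbf v_i\|_{1/\alpha}$ are independent copies of $\log\|\mathbf w'\|_1+\log V$. By Chernoff's bound, their average exceeds $\mathbf E\log V+3\delta$ with probability at most $e^{-cn}$, where $c=c(\alpha,\delta)>0$. A union bound shows that, with probability tending to one, the maximum in (7) is at most $\mathbf E\log V+3\delta$. ∎

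### 4.3 Lower Bound Theorem

**Theorem 2** *Let $k\ge2$, $\alpha\in[0,1)$ and $\delta>0$. There are an $\varepsilon>0$ and a finite, equally weighted data set in $\mathbb R^{k-1}$ such that, for the divergence $D_{\phi_\varepsilon}$,*
$$F_\alpha(\infty)\ge F_1(k)+g_k(\alpha)-\delta .$$
*Hence $\Delta_\alpha(k,d)=g_k(\alpha)$ for all $d\ge k-1$.*

*Proof:* Take vectors from Lemma 2, scaled to have last coordinate $1$. Let $\mathbf x_i$ be the coordinatewise logarithm of $\mathbf v_i$. It suffices to prove
$$\liminf_{\varepsilon\to0}\,[F_\alpha(\infty)-F_1(k)]\ge Q.\tag{8}$$

Consider an assignment with any number of labels. Let $Z'\in\{1,\dots,k\}$ be the first index of a largest coordinate of $\boldsymbol\mu_Z$. By (6), $\mathbf E\phi_\varepsilon(\boldsymbol\mu_Z)\le\mathbf EX_{Z'}$. Since $Z'$ is a function of $Z$, we have $H(Z')\le H(Z)$ and $I(X;Z')\le I(X;Z)$. Let $\mathbf w$ be the law of $Z'$. Then
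$$\begin{aligned}J_\alpha(q)&\ge\mathbf E\phi_\varepsilon(X)-\mathbf E[X_{Z'}+\log w_{Z'}]-\alpha H(Z'\mid X)\\&\ge\mathbf E\phi_\varepsilon(X)-\frac1n\sum_i\log\|\mathbf w\circ\mathbf v_i\|_{1/\alpha},\end{aligned}\tag{9}$$
where the last step is Gibbs' inequality.

For the soft problem, let $\boldsymbol\theta^{(h)}$ have $h$-th coordinate $1-\varepsilon+\varepsilon/k$ and all other coordinates $\varepsilon/k$. The affine function $\ell_h(\mathbf x)=\langle\boldsymbol\theta^{(h)},\mathbf x\rangle-\psi_\varepsilon(\boldsymbol\theta^{(h)})$ lies below $\phi_\varepsilon$, and it tends to $x_h$ as $\varepsilon\to0$. With uniform priors, Lemma 1 gives
$$F_1(k)\le\mathbf E\phi_\varepsilon(X)-\frac1n\sum_i\log\frac{\|\mathbf v_i\|_1}k+o(1).$$
Subtracting this from (9) proves (8). The last assertion follows from Theorem 1. ∎

**Example 3:** Let $k=2$ and $\alpha=0$. Then $\phi_\varepsilon$ tends to $\max(x,0)$, which generates the hinge loss of [BMDG03, Table 1] up to scale. The data follow the standard logistic law. If a threshold leaves mass $u$ to its right, then the integral of $x$ over that side equals the binary entropy of $u$. In the limit, therefore, every threshold gains exactly as much Bregman information as it spends in entropy. The equal mixture has a net gain of $\mathbf E\log((1+e^X)/2)=1-\log2$. ∎

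The construction also gives the price in terms of the number of points.

**Corollary 1** *Fix $\alpha\in[0,1)$. Over all dimensions, Bregman divergences and $n$-point data sets, the supremum of $F_\alpha(\infty)-F_1(\infty)$ is*
$$\log\log n-\log\Gamma(1-\alpha)-(1-\alpha)\gamma+o(1).$$

*Proof:* The values of a mixture at the data points form a convex combination of vectors in $\mathbb R^n$. By Carathéodory's theorem, $F_1(\infty)=F_1(n+1)$, so the gap is at most $g_{n+1}(\alpha)$. For the lower bound, use (8) and Lemma 2 with $k=\lfloor n/\log n\rfloor$. Proposition 1 evaluates both bounds. ∎

For a pair $(X,Z)$, Li and El Gamal [LEG18] study the *excess functional information* $\Psi(X\to Z)$. It is the infimum of $H(Z\mid U)-I(X;Z)$ over all $U$ independent of $X$ such that $Z$ is a function of $(X,U)$.

**Corollary 2** *For $k\ge2$, the supremum of $\Psi(X\to Z)$ over finitely valued $X$ and $k$-valued $Z$ is $g_k$.*

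*Proof:* Let $\alpha=0$, let $q_h(x)=\Pr(Z=h\mid X=x)$, and let $\boldsymbol\pi$ be the law of $Z$. The variable $Z=\operatorname{argmax}_hq_h(X)V_h$ has the required conditional law. By (2), $q_Z(X)V_Z$ has the law of $V$, so $\mathbf E\log V_Z=\gamma+H(Z\mid X)$. Therefore
$$H(Z\mid\mathbf V)\le-\mathbf E\log\frac{\pi_ZV_Z}{\langle\boldsymbol\pi,\mathbf V\rangle}=I(X;Z)+\mathbf E\log\langle\boldsymbol\pi,\mathbf V\rangle-\gamma\le I(X;Z)+g_k.$$

Conversely, let $X$ be uniform on $\{1,\dots,n\}$ and let $q(i)=\mathbf v_i/\|\mathbf v_i\|_1$, with the vectors of Lemma 2. If a function $z(X)$ has law $\mathbf w$, then
$$\mathbf E\log q_{z(X)}(X)-H(z(X))\le\mathbf E\log\max_hw_hq_h(X)\le-Q-\log k.$$
Averaging over any admissible $U$ gives $H(Z\mid U)\ge Q+\log k-H(Z\mid X)\ge Q+I(X;Z)$. ∎

### 4.4 The dimension cannot be reduced

**Theorem 3** *If $\alpha\in[0,1)$ and $d<k-1$, then $\Delta_\alpha(k,d)<g_k(\alpha)$.*

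*Proof:* Suppose that a sequence of instances in $\mathbb R^d$ has gaps tending to $g_k(\alpha)$. We identify the limiting law of the posterior vector and deduce that $d\ge k-1$.

In each instance choose a model with positive priors, in such a way that $C_1(\boldsymbol\pi,\ell)-F_1(k)\to0$. The simplex is compact, so along a subsequence the priors converge to some $\boldsymbol\pi^*$ and the posterior vectors converge in law to some $\mathbf P^*$. Define $f^*$ from these limits by (3). For positive $\mathbf v$, the function $\mathbf p\mapsto\log\|\mathbf v\circ\mathbf p\|_{1/\alpha}$ is continuous on the closed simplex. So $f^*$ is the pointwise limit of the functions $f$.

By (4) and Lemma 1, $f^*\le-g_k(\alpha)$ everywhere. The calculation (5) applies to $f^*$ as well, so it must hold with equality. Thus $\boldsymbol\pi^*$ is uniform. Moreover $f^*$ is constant, because it is continuous and $\mathbf V$ has a positive density. We obtain
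$$\mathbf E\log\|\mathbf v\circ\mathbf P^*\|_{1/\alpha}=\log\|\mathbf v\|_1+\text{constant}\qquad\text{for all }\mathbf v>0.\tag{10}$$

We claim that (10) determines the law of $\mathbf P^*$. Let $\eta_h=-\log E_h$ be independent Gumbel variables, independent of $\mathbf P^*$. Put $\xi_h=\log P^*_h+\alpha\eta_h$, allowing the value $-\infty$. By the maximum-norm case of (2), equation (10) says that
$$\mathbf E\max_h(y_h+\xi_h)=\log\sum_he^{y_h}+\text{constant}\qquad(\mathbf y\in\mathbb R^k).$$
Take the right derivative in $y_k$, using dominated convergence, at $\mathbf y=(-t_1,\dots,-t_{k-1},0)$. This gives
$$\Pr\big(\xi_k>-\infty,\ \ \xi_h-\xi_k\le t_h\text{ for all }h<k\big)=\Big(1+\sum_{h<k}e^{-t_h}\Big)^{-1}.$$
Letting all $t_h\to\infty$ shows that $P^*_k>0$ almost surely, and the same holds for every other index.

Write $\rho(\mathbf p)=(\log(p_h/p_k))_{h<k}$. The last display determines the law of $\rho(\mathbf P^*)+\alpha(\eta_h-\eta_k)_{h<k}$. The characteristic function of the second summand has no zeros, since $\mathbf Ee^{it\eta_h}=\Gamma(1-it)$. Hence the law of $\rho(\mathbf P^*)$ is determined, which proves the claim.

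By (2), the vector $\mathbf V/\|\mathbf V\|_1$ also satisfies (10). So $\rho(\mathbf P^*)$ has the law of $(\log(V_h/V_k))_{h<k}$, whose support is all of $\mathbb R^{k-1}$.

Choose $k$ open balls in $\mathbb R^{k-1}$ such that any $k$ points, one from each ball, are affinely independent. By convergence in law, far enough along the subsequence each ball contains a value of $\rho(\mathbf P)$. But the coordinates of $\rho(\mathbf P)$ are $\log(\pi_h/\pi_k)+\ell_h(X)-\ell_k(X)$, which are affine functions of $X\in\mathbb R^d$. Therefore $d\ge k-1$. ∎

## 5 The Line and the Plane

We next ask in which fixed dimensions the price is bounded independently of $k$. It suffices to consider $\alpha=0$. Indeed, $J_\alpha=(1-\alpha)J_0+\alpha J_1\le J_0$ implies
$$(1-\alpha)\Delta_0(k,d)\le\Delta_\alpha(k,d)\le\Delta_0(k,d).$$

### 5.1 A bounded price on the line

**Theorem 4** *Over all Bregman divergences and finite data sets on the line,*
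$$0.39<\log\frac{40}{27}\ \le\ \sup_k\Delta_0(k,1)\ <\ 0.79 .$$
*Moreover, $\Delta_0(k,1)>0.39$ for all large $k$.*

The upper bound follows from Lemma 1 and the next proposition, applied to models whose costs approach $F_1(k)$.

**Proposition 2** *Let $q_h\propto\pi_he^{\ell_h}$ be the posterior of a model on the line with $k$ positive priors. Then $q$ is the average of a random partition $\hat q$ of the data into at most $k$ labelled intervals, and $\mathbf EJ_0(\hat q)\le J_1(q)+0.788$.*

*Proof:* Let $x_1<\dots<x_n$ be the data. Each $q_h$ is log-concave, so the level sets $A_{h,t}=\{i:q_h(x_i)>t\}$ are intervals of indices.

Form a directed graph on $\{0,\dots,n\}$. For each label $h$ and each nonempty interval $[a,b]$, put an arc from $a-1$ to $b$ carrying flow equal to the length of $\{t>0:A_{h,t}=[a,b]\}$. The arcs passing over the step from $i-1$ to $i$ carry total flow $\sum_hq_h(x_i)=1$. Comparing consecutive steps shows that this is a unit flow from $0$ to $n$. The graph is acyclic, so the flow is a convex combination of paths.

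Each path is a partition into labelled intervals. No label occurs twice on a path, since the level sets of one $q_h$ are nested. The resulting random partition $\hat q$ gives $x_i$ the label $h$ with probability $q_h(x_i)$. If we keep the means of $q$ as representatives, the expected distortion of $\hat q$ is thus $L_\phi(q)$. The mean of a cluster minimizes its distortion [BMDG03, Theorem 1], so
$$\mathbf EL_\phi(\hat q)\le L_\phi(q).$$

Now we compute the expected entropy of the cluster sizes. Put $r_h(t)=\sum_{i\in A_{h,t}}\nu_i$. Let $U$ be uniform on $(0,1)$ and independent of $(X,Z)$, and let $T=Uq_Z(X)$. The pair $(Z,T)$ has joint density $r_h(t)$. The expected entropy is therefore
$$-\sum_h\int_0^1r_h(t)\log r_h(t)\,dt=H(Z)+\mathsf h(T\mid Z).$$
Let $q_h^*=\max_iq_h(x_i)$ and $W=\log(q^*_Z/T)\ge0$. A change of variables gives $\mathsf h(T\mid Z)=\mathsf h(W\mid Z)+\mathbf E\log T$, and $\mathbf E\log T=-1-H(Z\mid X)$. Hence
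$$\mathbf EJ_0(\hat q)\le J_1(q)+\mathsf h(W\mid Z)-1.\tag{11}$$

It remains to control $W$. Fix a data point $x$ and $y>0$. Consider the labels $h$ for which $q_h(x')\ge e^yq_h(x)$ at some $x'>x$. If there are any, take one whose $\ell_h$ has the least slope, together with its point $x'$. The ratio $q_h(x')/q_h(x)$ increases with the slope of $\ell_h$, so this one $x'$ works for all these labels. Their total probability at $x$ is thus at most $e^{-y}$. The same argument applies to $x'<x$, and so
$$\Pr\big(\log(q_Z^*/q_Z(X))\ge y\big)\le2e^{-y}.$$

It follows that $W$ is stochastically dominated by $\log2+E_1+E_2$. With $s_0=\log2+5/2$, this gives
$$\mathbf E(W-s_0)_+\le\int_{5/2}^\infty(1+s)e^{-s}\,ds=\tfrac92e^{-5/2}.$$
Apply Gibbs' inequality with the density on $[0,\infty)$ proportional to $\exp(-\frac34(s-s_0)_+)$. We get
$$\mathsf h(W\mid Z)\le\log\big(s_0+\tfrac43\big)+\tfrac{27}8e^{-5/2}<1.788 .$$
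Substituting in (11) completes the proof. ∎

*Proof of the lower bound in Theorem 4:* Fix $k$ and a large $R$. For $1\le i,j\le k$, take equally weighted points and affine functions
$$x_i=R^i\log27,\qquad\ell_j(x)=-R^{-j}x-j\log4 .$$
Let $\phi(x)=\varepsilon\log\sum_je^{\ell_j(x)/\varepsilon}+\varepsilon x^2$. This function is smooth, strictly convex and at least $\max_j\ell_j$. Given $\delta>0$, it is at most $\max_j\ell_j+\delta$ on $[x_1,x_k]$ once $\varepsilon$ is small.

Write $e^{\ell_j(x_i)}=4^{-i}a_{j-i}$, where $a_m=4^{-m}27^{-R^{-m}}$. Then $a_0=1/27$. As $R\to\infty$, $a_m$ increases to $4^{-m}$ for $m>0$ and tends to $0$ for $m<0$.

We claim that, for large $R$, the product of the $a_m$ over any $r$ distinct indices in $(-k,k)$ is at most $(4r)^{-r}$. This is immediate if some index is negative. Otherwise the reciprocals, in increasing order, are at least $4,16,27,64,256,\dots$. The $s$-th number in this list is at least $(4s)^s/(4(s-1))^{s-1}$, where $0^0=1$. Equality holds for $s\le3$, and for $s\ge4$ we use $4^{s-1}\ge4es$. Multiplying proves the claim.

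Put $K=\mathbf E\phi(X)+\frac1k\sum_ii\log4$. Consider a cluster of $r$ points and any $j$. By the claim, the average of $\log a_{j-i}$ over the cluster, plus $\log(r/k)$, is at most $-\log(4k)$. Every partition therefore has
$$J_0\ge K+\log(4k)-\delta .$$
On the other hand, uniform priors give
$$F_1(k)\le K+\log k-\frac1k\sum_i\log\sum_ja_{j-i}.$$
Letting $\delta\to0$ and then $R\to\infty$, we obtain
$$\Delta_0(k,1)\ge\frac1k\sum_{i=1}^k\log\Big(\frac4{27}+4\sum_{m=1}^{k-i}4^{-m}\Big).$$
The right side tends to $\log(40/27)$ as $k\to\infty$. ∎

### 5.2 An unbounded price in the plane

One fixed divergence shows that Theorem 4 has no analogue in the plane. On the open positive quadrant, let
$$\phi(\mathbf x)=-3(x_1x_2)^{1/3}=\max_{s,t>0}\Big\{-sx_1-tx_2-\frac1{st}\Big\}.\tag{12}$$
This function is strictly convex. It is conjugate to $1/(\theta_1\theta_2)$ on the negative quadrant, which is the log partition function of a compound Poisson family whose jumps are pairs of independent exponential variables.

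**Theorem 5** *For the divergence generated by (12) and every $k\ge2$, there is a finite weighted data set with*
$$F_0(\infty)-F_1(k)\ge\log\log k-\log(4\log2).$$
*For large $k$, this is within $0.45$ of $g_k$.*

*Proof:* Let $m=\lfloor\log_2k\rfloor$. For $0\le r\le m$, split $\{1,\dots,2^m\}$ into $2^r$ equal consecutive intervals. For each such interval $[a,b]$, take the point $(M^{5a-2},M^{-5b-2})$ with weight $2^{-r}/(m+1)$, where $M$ is large. Then
$$H(X)=\log(m+1)+\tfrac m2\log2 .$$

For $1\le j\le2^m$, let $\ell_j$ be the affine function in (12) with $s=M^{1-5j}$ and $t=M^{1+5j}$. It is at least $-3/M$ at the point of every interval containing $j$. An interval of level $r$ contains a fraction $2^{-r}$ of the indices. Since $\phi\le0$, uniform priors give
$$F_1(k)\le\tfrac m2\log2+3/M.$$

Suppose that a cluster of a partition contains the points of two disjoint intervals. The coordinates of its mean then have product at least $\nu_{\min}^2M$, where $\nu_{\min}$ is the least weight. So
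$$L_\phi\ge3\nu_{\min}(\nu_{\min}^2M)^{1/3}-3M^{-4/3}.$$
For large $M$ this exceeds $H(X)$, the cost of the partition into singletons.

Every cluster of an optimal partition is therefore a chain of nested intervals. Its weights, in decreasing order, fall by a factor of at least two at each step. The rank $N\in\{0,1,\dots\}$ of $X$ within its cluster thus satisfies $\Pr(N\ge i\mid Z)\le2^{-i}$, so $\mathbf E[N\mid Z]\le1$. Comparison with the distribution $2^{-i-1}$ gives $H(X\mid Z)\le\log4$. Hence $F_0(\infty)\ge H(X)-\log4$, and
$$F_0(\infty)-F_1(k)\ge\log\frac{m+1}4-\frac3M .$$
Since $m+1>\log_2k$, a large $M$ gives the stated bound. The last assertion follows from Proposition 1 and $\log(4\log2)-\gamma<0.443$. ∎

The exact value of $\Delta_0(k,d)$ for $d<k-1$ remains open. In particular, we have not determined the best constant on the line. Our lower bounds use specially chosen divergences and worst-case data. They do not assert the same constants for squared Euclidean distance, or for data sampled from the fitted mixture.

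## 6 Related Work

Kearns, Mansour and Ng [KMN97] compared hard and soft assignments through an information-theoretic decomposition of the loss. The objective $J_0$ is that of classification EM [CG92] and of entropy-constrained quantization [CLG89]. The equivalence between Bregman mixture estimation and the rate-distortion objective $J_1$ appears in the journal version of the source paper [BMDG05]. Tempered posteriors are used in [UN98], and the penalty $H(Z)-\alpha H(Z\mid X)$ is used in [SS17].

The closest bounds come from channel simulation. Harsha et al. [HJMR10], Braverman and Garg [BG14], and Li and El Gamal [LEG18] showed that a channel of mutual information $I$ can be made deterministic, given shared randomness, at an entropy cost logarithmic in $I$. The last two papers show that the logarithm is necessary, so the order $\log\log k$ was already known for general channels. The data in Theorem 5 adapt their idea of spreading likelihood ratios over many scales.

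Li [Li26] recently proved $\Psi\le\log I+1-\gamma+O(I^{-1}\log I)$ in nats, with a constant that is optimal among bounds depending only on $I$. Substituting $I\le\log k$ leaves an asymptotic excess of one nat over $g_k$. Flamich et al. [FHAL26] characterize one-shot rates for individual sources and channels up to additive constants. To our knowledge, the exact value for each alphabet size, its tempered versions and the dimension threshold are new.

For $\alpha=0$, Algorithm 1 is the Gumbel-max construction, as in [LEG18, Remark 1]. The link between positive stable and Gumbel variables is familiar from nested logit models [Car97]. The differentiation of an expected maximum in Theorem 3 is also standard in discrete choice theory [McF81]. What we add is the use of the same law for the priors and for the data, together with a divergence under which additional representatives do not help.

For squared error on the line, with no limit on the number of levels, dithered quantization is within $\frac12\log(\pi e/3)\approx0.523$ nats of the rate-distortion function for every source [Ziv85, ZF92]. That constant is smaller than the one in Theorem 4, which in exchange covers every Bregman divergence and preserves $k$. The level-set integral in Proposition 2 is the lower bound on $H(Z\mid U)$ from [LEG18, Proposition 1], so our random partition has the least expected entropy among all that average to $q$. Level sets were used earlier to build quantizers with a prescribed unimodal error distribution [HL22].

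## References

[BG14] M. Braverman and A. Garg. Public vs private coin in bounded-round information. *ICALP*, 2014.

[BMDG03] A. Banerjee, S. Merugu, I. Dhillon and J. Ghosh. Clustering with Bregman divergences. Technical Report TR-03-19, University of Texas at Austin, 2003.

[BMDG05] A. Banerjee, S. Merugu, I. Dhillon and J. Ghosh. Clustering with Bregman divergences. *JMLR* 6, 2005.

[Car97] N. S. Cardell. Variance components structures for the extreme-value and logistic distributions with application to models of heterogeneity. *Econometric Theory* 13, 1997.

[CG92] G. Celeux and G. Govaert. A classification EM algorithm for clustering and two stochastic versions. *Comput. Statist. Data Anal.* 14, 1992.

[CLG89] P. A. Chou, T. Lookabaugh and R. M. Gray. Entropy-constrained vector quantization. *IEEE Trans. ASSP* 37, 1989.

[Fel71] W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. II. Wiley, 1971.

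[FHAL26] G. Flamich, S. Hill, F. Alajaji and T. Linder. Functional information, optimal channel simulation and lossy source coding. arXiv:2611.20279, 2026.

[HJMR10] P. Harsha, R. Jain, D. McAllester and J. Radhakrishnan. The communication complexity of correlation. *IEEE Trans. Inf. Theory* 56, 2010.

[HL22] M. Hegazy and C. T. Li. Randomized quantization with exact error distribution. *IEEE Information Theory Workshop*, 2022.

[KMN97] M. Kearns, Y. Mansour and A. Y. Ng. An information-theoretic analysis of hard and soft assignment methods for clustering. *UAI*, 1997.

[LEG18] C. T. Li and A. El Gamal. Strong functional representation lemma and applications to coding theorems. *IEEE Trans. Inf. Theory* 64, 2018. arXiv:1701.02827.

[Li26] C. T. Li. The optimal constant for one-shot channel simulation and strong functional representation lemma. arXiv:2611.13397, 2026.

[McF81] D. McFadden. Econometric models of probabilistic choice. In *Structural Analysis of Discrete Data with Econometric Applications*. MIT Press, 1981.

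[NH98] R. M. Neal and G. E. Hinton. A view of the EM algorithm that justifies incremental, sparse, and other variants. In *Learning in Graphical Models*, 1998.

[Roc70] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[SS17] DJ Strouse and D. J. Schwab. The deterministic information bottleneck. *Neural Computation* 29, 2017.

[UN98] N. Ueda and R. Nakano. Deterministic annealing EM algorithm. *Neural Networks* 11, 1998.

[ZF92] R. Zamir and M. Feder. On universal quantization by randomized uniform/lattice quantizers. *IEEE Trans. Inf. Theory* 38, 1992.

[Ziv85] J. Ziv. On universal quantization. *IEEE Trans. Inf. Theory* 31, 1985.

[Zol86] V. M. Zolotarev. *One-Dimensional Stable Distributions*. AMS, 1986.
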